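\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}
\begin{frontmatter}

\title{Sharp Heavy-traffic Error Bounds for Polling Systems with
Threshold Service Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a polling system in which a threshold rule calls the server away from a
low-priority queue to empty a group of foreground queues. Arrivals are Poisson,
service times have arbitrary fixed laws with finite variance, switches take no
time, interrupted services are resumed, and the foreground load is bounded away
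from zero. For three exponential queues, Liu, Chu and Wu derived a heavy-traffic
limit which is the product of a vacation-model law and an exponential law. We
determine the uniform error of this approximation to the joint distribution
function, up to factors independent of the arrival rates, the thresholds and the
foreground discipline. The upper bound also holds in total variation for the
unscaled queue lengths, with a geometric law in place of the exponential one. As
the load $\rho$ tends to one, the approximation is valid if and only if
$(1-\rho)(v+1/\kappa)\to0$, where $v$ is the mean vacation and $1-\kappa$ is the
foreground load. With finite third moments, this quantity, capped at one, is the
exact order of the error.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

A switch that carries both delay-sensitive traffic and data has to favour the
former without starving the latter. A threshold policy does this by leaving the
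server at the data queue until enough urgent customers have accumulated. Since
such systems are hard to solve exactly, one would like a simple approximation
under high load, together with the range of parameters in which it can be trusted.

Two-queue threshold models were analysed by Lee and Sengupta \cite{LS} and by
Boxma, Koole and Mitrani \cite{BKM}. Boxma and Down \cite{BD} treated a
non-preemptive version with general service times. Liu, Chu and Wu \cite{LCW}
considered three exponential queues and let the load $\rho$ tend to one by
increasing the arrival rate of the lowest queue alone. Their main theorem says
that the two upper queues behave as a priority system with vacations, while the
scaled length of the lowest queue is exponential and independent of them. The
derivation uses the singular-perturbation method of Morrison and Borst \cite{MB}
and of Boon and Winands \cite{BW1,BW2}. It postulates an expansion of the
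stationary probabilities, leaves out the boundary equations, and gives no error
bound.

Rigorous limits of a similar form are known for other models. Curtis, Grosof and
Iravani \cite{CGI} proved asymptotic exponentiality and independence for queues
driven by an autonomous Markov chain with countably many states. Dai and Huo
\cite{DH} obtained product-form limits for the scaled low-priority queues of
static priority networks in multi-scale heavy traffic. Under a threshold policy
the upper queues are not autonomous, because the server returns early when the
lowest queue empties. Error bounds for the exponential approximation of a
single-server queue were given by Gaunt and Walton \cite{GW} and by Braverman and
Scully \cite{BS}.

This paper replaces the limit theorem of \cite{LCW} by a two-sided estimate. We
keep Poisson arrivals and instantaneous switches. We allow any number of upper
(``foreground'') queues, any increasing threshold rule, and preemptive-resume
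service times $B_i$ of finite variance. Put $\varepsilon=1-\rho$, let $v$ be the
mean vacation, and let $1-\kappa$ be the foreground load, which is assumed to be
bounded away from zero. We show that the largest error of the product formula for
the joint distribution function has exact order
\[
\min\Big\{1,\ \varepsilon\Big(v+\frac1\kappa\Big)
+\sum_i\lambda_i\E\big[B_i^2\min(1,\varepsilon B_i)\big]\Big\},
\]
uniformly in the arrival rates $\lambda_i$ and the thresholds. The upper bound is
proved in total variation for the unscaled queue lengths. The estimate shows
exactly how fast the thresholds may grow, and how close the foreground may come to
saturation, before the formula fails. It thus bears on the problem of several
critically loaded queues raised at the end of \cite{LCW}. We know of no earlier
bound of this kind for threshold polling, even with exponential services.

The proof uses the generator form of Stein's method, as applied to the
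single-server queue in \cite{HG,GW}, with a correction for residual service in the
spirit of \cite{BS}. This shows that the queue length plus an independent noise is
nearly geometric. The idea of removing such a noise by a smoothness estimate is
taken from Pek\"oz, R\"ollin and Ross \cite{PRR}, whose bound for geometric sums
has the order of the square root of the small parameter. We avoid this loss by a
contraction inequality, for which a bounded amount of smoothing is enough.

Section \ref{sec2} defines the model, and Section \ref{sec3} cuts its paths into
blocks. The upper bounds are proved in Section \ref{sec4} (Theorem \ref{thm1}) and
the lower bound in Section \ref{sec5} (Theorem \ref{thm2}). Section \ref{sec6}
returns to the three-queue model, and Section \ref{sec7} lists what remains open.

\section{Model Description}\label{sec2}

One server attends queues $Q_0,Q_1,\dots,Q_K$ with infinite buffers, where
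$K\ge1$. The queue $Q_0$ has the lowest priority, and $Q_1,\dots,Q_K$ form the
\emph{foreground}. Type $i$ customers join $Q_i$ in a Poisson stream of rate
$\lambda_i\ge0$, with $\lambda_0>0$. Their service requirements are copies of
$B_i>0$, with $b_i=\E B_i$ and $\E B_i^2<\infty$. All these quantities are
independent. Each queue is FCFS, switching takes no time, and an interrupted
service is resumed where it stopped. The length of $Q_i$ is $X_i$.

The threshold rule is an increasing set $\mathcal R\subset\Z_+^K\setminus\{0\}$,
for example $\{\mathbf x:x_i\ge N_i\text{ for some }i\}$. The server moves as
follows.
\begin{enumerate}[1.]
\item During a \emph{visit} to the foreground it works without pause until
$Q_1,\dots,Q_K$ are all empty, and then goes to $Q_0$. The queue served at each
moment of a visit is chosen by any fixed rule that uses only the arrivals, service
given and departures in the foreground since it last became nonempty. Unfinished
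service requirements are not observed.
\item It stays at $Q_0$ until $(X_1,\dots,X_K)$ enters $\mathcal R$ (a
\emph{recall}), or until $Q_0$ is empty and the foreground is not. A new visit
then begins at once. It idles, at $Q_0$, only when the whole system is empty.
\end{enumerate}
Let $Y$ consist of $X_1,\dots,X_K$ and the position of the server. State variables
without a time argument have their steady-state (long-run average) law.

In the \emph{vacation model}, $Q_0$ has an inexhaustible supply of customers, so
every stay at $Q_0$ ends with a recall. Let $\pi$ be the law of $Y$ in this model
and $\mathcal L$ the distribution function of $(X_1,\dots,X_K)$ under $\pi$. Let
$\tau$ be the length of a vacation, that is, of a stay at $Q_0$. We assume
$v=\E\tau<\infty$. Since $\mathcal R$ is increasing, the time to a recall from any
foreground content is stochastically at most $\tau$. Hence
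\begin{equation}\label{eq:tau}
\E\tau^2=2\int_0^\infty\E(\tau-t)^+dt\le2\int_0^\infty v\,\PP(\tau>t)\,dt=2v^2.
\end{equation}

Put $\rho_i=\lambda_ib_i$ and $\rho=\sum_{i=0}^K\rho_i$. We fix $\rho_*>0$ and
always assume
\begin{equation}\label{eq:ass}
\rho<1,\qquad \rho_1+\dots+\rho_K\ge\rho_*.
\end{equation}
The following notation is used throughout:
\begin{gather*}
\varepsilon=1-\rho,\qquad \kappa=1-\sum_{i=1}^K\rho_i,\qquad
s=v+\frac1\kappa,\qquad \sigma=\sqrt{s/\kappa},\qquad \delta=\varepsilon s,\\
a=\frac12\sum_{i=0}^K\lambda_i\E B_i^2,\qquad \eta=\frac{b_0}{a},\qquad
\Lambda(\theta)=\sum_{i=0}^K\lambda_i\E\big[B_i^2\min(1,\theta B_i)\big].
\end{gather*}
The geometric law $g$ on $\Z_+$ is
$g(x)=(1-e^{-\eta\varepsilon})e^{-\eta\varepsilon x}$.

The letters $c,C$, with or without indices, denote positive constants that depend
\emph{only on $K$, $\rho_*$ and the laws of $B_0,\dots,B_K$}. The numbers
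$\lambda=\lambda_1+\dots+\lambda_K$, $a$ and $\eta$ lie in $[c,C]$, and
\[
\lambda_0\le\kappa/b_0,\qquad 1\le1/\kappa\le\sigma\le s\le\sigma^2.
\]
As $\lambda_i\le1/b_i$, we have $\Lambda(\theta)\to0$ when $\theta\to0$, uniformly
in the arrival rates. For a signed measure on a countable set, $\|\cdot\|$ is the
$\ell^1$ (total variation) norm. The unit mass at $j\in\Z$ is $\ee_j$, and
$\|\cdot\|_2$ is the $L^2$ norm of a random variable.

We use Wald's identities, Doob's $L^2$ inequality, Foster's criterion and the
Pollaczek--Khinchine formula; see \cite{Asm} for background. The total workload
$W$ is that of an $M/G/1$ queue. It is therefore a sum of $G$ independent
variables of mean $a/\rho$, with $G$ independent of them and
$\PP(G=n)=\varepsilon\rho^n$. Its transform is
\begin{equation}\label{eq:PK}
\E e^{-\theta W}=\frac{\varepsilon}{\varepsilon+\theta a_\theta},\qquad
a_\theta=\theta^{-2}\sum_{i=0}^K\lambda_i\E\big(e^{-\theta B_i}-1+\theta B_i\big).
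\end{equation}

\begin{lem}\label{lem:W}
For $y\ge0$,
$\ c\min(1,\varepsilon y)\le\PP(W\le y)\le C\varepsilon(1+y)$.
This remains true when $\lambda_0=0$, in which case $\varepsilon=\kappa$.
\end{lem}

\begin{proof}
We have $a_\theta\ge c$ for $\theta\le1$. The upper bound follows from
\eqref{eq:PK} and $\PP(W\le y)\le e\,\E e^{-W/(1+y)}$. By Markov's inequality,
$\PP(W\le y)\ge\frac12\PP(G\le\rho y/(2a))
\ge\frac12(1-e^{-\varepsilon\rho y/(2a)})$.
\end{proof}

\section{Regeneration}\label{sec3}

Call an epoch \emph{clean} if the foreground is empty and no type 0 customer is
partly served. The law of the future after a clean epoch depends only on the
length of $Q_0$.

Start from a clean epoch with $X_0(0)=x$. Let $A(t)$ be the foreground work and
$\cN(t)$ the number of type 0 customers arriving in $(0,t]$. Let $u(t)$ be the
time spent at $Q_0$, including the idle time $I(t)$, and let $V(t)$ be the
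foreground workload. In terms of the martingale $m(t)=A(t)-(1-\kappa)t$,
\begin{equation}\label{eq:V}
V(t)+\kappa t=m(t)+u(t).
\end{equation}
The $k$th type 0 service starts at $t_k$ and has length $B^{(k)}$.

A \emph{block} runs until the first clean epoch $T_x$ with $u(T_x)\ge s$. Let
$S_x$ be the number of type 0 services completed in it, so that
$\{S_x\ge k\}=\{t_k<T_x\}$. Put
\[
U_x=u(T_x),\qquad M_x=\cN(T_x)+S_x,\qquad V^*_x=\sup_{t\le T_x}V(t).
\]
The value $x=\infty$ stands for the vacation model, for which we write simply
$T,U,S,M$.

\begin{lem}\label{lem:mom}
For every $x\in\Z_+\cup\{\infty\}$,
\[
\|U_x\|_2+\|M_x\|_2+\|V_x^*\|_2\le Cs,\qquad
\sigma^2\le\E T_x\le\|T_x\|_2\le C\sigma^2.
\]
Moreover, $\kappa\E T_x=\E U_x=b_0\E S_x+\E I(T_x)$.
\end{lem}

\begin{proof}
Let $n(t)=\min\{n:B^{(1)}+\dots+B^{(n)}>t\}$, and let $R(t)$ be the excess of this
sum over $t$. Lorden's inequality \cite{Lor} states that
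$\E R(t)\le\E B_0^2/b_0$. By Wald's identity,
\begin{equation}\label{eq:max}
\E R(t)^2\le\E\max_{k\le n(t)}(B^{(k)})^2\le\E B_0^2\;\E n(t)\le C(1+t).
\end{equation}

We first measure time on the clock $u$. Unless the block ends when $u$ reaches
$s$, a type 0 service is completed at a clock time in
$[s,s+\max_{k\le n(s)}B^{(k)}]$. If a completion empties $Q_0$, the clock does not
advance before the next clean epoch. So, for an upper bound on $U_x$, we may treat
$Q_0$ as inexhaustible from this point on.

Now make successive trials. A trial starts at a type 0 completion, waits a clock
time $\tau'$ for the next recall, and ends at the first type 0 completion after
that recall. Given the past, $\tau'$ is stochastically at most $\tau$ and is
independent of the coming type 0 service times. The clock length of the trial is
thus distributed as $\tau'+R(\tau')$. By \eqref{eq:tau} and \eqref{eq:max}, its
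conditional second moment is at most $Cs^2$. The trial ends at a clean epoch if no
foreground customer arrives while the interrupted service is being finished. This
has conditional probability
$\E e^{-\lambda R(\tau')}\ge\exp(-\lambda\E B_0^2/b_0)\ge c$. Minkowski's
inequality gives
\[
\|U_x\|_2\le Cs+Cs\sum_{k\ge0}(1-c)^{k/2}\le Cs.
\]

For $T'=\min(T_x,n)$, \eqref{eq:V} and Doob's inequality give
$\kappa\|T'\|_2\le Cs+C\|T'\|_2^{1/2}$. Letting $n\to\infty$, we get
$\|T_x\|_2\le C(s/\kappa+\kappa^{-2})\le C\sigma^2$. Then \eqref{eq:V} yields
$\|V_x^*\|_2\le Cs$ and $\kappa\E T_x=\E U_x\ge s$.

The event $\{S_x\ge k\}$ does not depend on $B^{(k)},B^{(k+1)},\dots$, and
$\sum_{k\le S_x}B^{(k)}=U_x-I(T_x)$. Wald's identities give the formula for
$\E S_x$, and $b_0\|S_x\|_2\le\|U_x\|_2+C(\E S_x)^{1/2}\le Cs$. Finally,
$\|\cN(T_x)\|_2\le\lambda_0\|T_x\|_2+(\lambda_0\E T_x)^{1/2}\le Cs$.
\end{proof}

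In the vacation model, let $Y^\circ(t)$ be the foreground state, and let
$\Delta(t)$ be $\cN(t)$ minus the number of type 0 completions by time $t$. Then
$|\Delta(t)|\le M$ on $[0,T]$. Feed the two models with the same input. They
agree, with $X_0(t)=x+\Delta(t)$, until $h=\inf\{t\ge0:x+\Delta(t)=0\}$. Hence
their blocks coincide outside the event
\[
H_x=\{h\le T\}\subset\{M\ge x\}.
\]

The lengths of $Q_0$ at the ends of successive blocks form a Markov chain, in
which $0$ is accessible from every state. By Lemma \ref{lem:mom}, its drift at $x$
is $(\E I(T_x)-\varepsilon\E T_x)/b_0$, and
$\E I(T_x)\le\|T_x\|_2\,\PP(M\ge x)^{1/2}\to0$ as $x\to\infty$. By Foster's
criterion the chain has a unique stationary law $\nu$. The ergodic theorem for the
sequence of blocks gives, for any bounded or nonnegative function $f$ of the state,
\begin{equation}\label{eq:cyc}
\E f=\frac1{\bar T}\sum_x\nu(x)\,\E\int_0^{T_x}f(t)\,dt,\qquad
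\bar T=\sum_x\nu(x)\E T_x\in[\sigma^2,C\sigma^2],
\end{equation}
where $f(t)$ is its value at time $t$. The blocks of the vacation model are
i.i.d., so
\begin{equation}\label{eq:pi}
\pi(\cdot)=\frac1{\E T}\,\E\int_0^T\ind\{Y^\circ(t)\in\cdot\}\,dt.
\end{equation}
We write $p$ for the law of $\Delta(T)$.

\section{Model analysis}\label{sec4}

In Subsections \ref{sub41}--\ref{sub44} we assume $\delta\le1/2$. Then
$\varepsilon\sigma\le1/2$ and $\varepsilon\le\kappa/2$, so that
$\lambda_0\ge\kappa/(2b_0)$.

\subsection{Estimating the boundary terms}\label{sub41}

We first show that the blocks in which $Q_0$ empties carry little weight.

\begin{pro}\label{pro:bd}
We have
\begin{equation}\label{eq:bd}
\sum_x\nu(x)\,\E\big[\sigma^2+T_x+S_x+T+S;\,H_x\big]\le C\sigma^2\delta .
\end{equation}
In particular, $\|\nu-\nu*p\|\le C\delta$.
\end{pro}

\begin{proof}
During a block, $W(t)$ is at most the sum of $W(0)$, $V_x^*$ and the type 0 work
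arriving by time $T_x$. So $W^*=\sup_{t\le T_x}W(t)$ has mean at most
$b_0x+Cs+\rho_0\E T_x\le C(x+s)$. For $x\le y$ and a large constant $C_1$, the
Cauchy--Schwarz and Markov inequalities give
$\E[T_x;W^*>C_1(y+s)]\le\sigma^2/2$. Such a block therefore spends a mean time of
at least $\sigma^2/2$ with $W(t)\le C_1(y+s)$. By \eqref{eq:cyc} and Lemma
\ref{lem:W},
\begin{equation}\label{eq:ball}
\nu([0,y])\le C\,\PP\big(W\le C_1(y+s)\big)\le C\varepsilon(y+s).
\end{equation}

On $H_x$, let $h'$ be the first time from $h$ on at which the foreground of the
polling system is empty. This epoch is clean. On $[h,h')$ the server works in the
foreground, so the foreground workload is at most that of the vacation model.
Hence $h'\le T$. The rest of the block is contained in a new block started at
$h'$. The strong Markov property and Lemma \ref{lem:mom} give
\[
\E[T_x+S_x;H_x]\le\E[T+S+C\sigma^2;H_x].
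\]
By \eqref{eq:ball} and Lemma \ref{lem:mom}, the left side of \eqref{eq:bd} is thus
at most
\[
C\,\E\big[(\sigma^2+T+S)\,\nu([0,M])\big]
\le C\varepsilon\,\|\sigma^2+T+S\|_2\,\|M+s\|_2\le C\sigma^2\delta .
\]
Finally, stationarity of $\nu$ gives $\|\nu-\nu*p\|\le2\sum_x\nu(x)\PP(H_x)$.
\end{proof}

\subsection{Balancing the first- and second-order terms}\label{sub42}

The next proposition takes the place of the differential equation in \cite{LCW}.
It describes $\nu$ after an independent noise has been added.

\begin{pro}\label{pro:stein}
There is an integer-valued random variable $Z$, with law $\zeta$, such that for
all $\theta>0$ and $j\in\Z$,
\begin{align}
\E\min(1,\theta|Z|)&\le C\big(\theta\sigma+\Lambda(\theta)\big),\label{eq:Z}\\
\|\nu*\zeta-g\|&\le C\big(\delta+\Lambda(\varepsilon)\big),\label{eq:st1}\\
\|(\ee_j-\ee_0)*\nu*\zeta\|&\le C(\delta+\varepsilon|j|).\label{eq:st2}
\end{align}
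\end{pro}

\begin{proof}
Let $\mathcal E$ be exponential with rate $\gamma=\varepsilon/a$. For a Borel
function $f:\mathbb R\to[-1,1]$, put $\bar f(l)=\E f(l+\mathcal E)$. This function
is absolutely continuous with $\bar f'=\gamma(\bar f-f)$, so it is
$2\gamma$-Lipschitz. Choose $F$ such that
\[
\gamma F'=\bar f(0)-\bar f,\qquad F''=f-\bar f .
\]
Then $F'(0)=0$, $\varepsilon|F'|\le2a$ and $|F''|\le2$.

For a square-integrable variable $\xi$, define the measure
\[
J_\xi(\cdot)=\E\Big[\xi^2\int_0^1(1-r)\ind\{r\xi\in\cdot\}\,dr\Big],
\]
whose mass is $\E\xi^2/2$. Taylor's formula reads
\begin{equation}\label{eq:taylor}
\E F(l+\xi)-F(l)=F'(l)\,\E\xi+\int F''(l+z)\,J_\xi(dz).
\end{equation}
Put $J^{(1)}=\lambda_0J_{b_0}+\sum_{i=1}^K\lambda_iJ_{B_i}$ and
$J^{(2)}=J_{B_0-b_0}$.

Consider the workload in which each type 0 customer whose service has not begun is
counted as $b_0$:
\[
L(t)=b_0x+b_0\cN(t)+A(t)-t+I(t)+\sum_{k:\,t_k<t}(B^{(k)}-b_0).
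\]
We have $L(0)=b_0x$ and $L(T_x)=b_0X_0(T_x)$. Also $L=0$ while the server idles,
so $\int F'(L)\,dI=0$. Split $F(L(T_x))-F(L(0))$ into the continuous part, the
jumps at arrivals, and the jumps just after the epochs $t_k$. Compensate the
Poisson jumps, and note that $B^{(k)}$ is independent of the pair
$(L(t_k),\ind\{t_k<T_x\})$. All terms are integrable because $F'$ is bounded. By
\eqref{eq:taylor},
\[
\E F(b_0X_0(T_x))-F(b_0x)=\E\Psi_x,
\]
where
\begin{align*}
\Psi_x={}&\int_0^{T_x}\Big(-\varepsilon F'(L(t))
+\int F''(L(t)+z)\,J^{(1)}(dz)\Big)dt\\
&+\sum_{k\le S_x}\int F''(L(t_k)+z)\,J^{(2)}(dz).
\end{align*}
Stationarity of $\nu$ gives $\sum_x\nu(x)\E\Psi_x=0$. To justify this, truncate
$F$ at $\pm n$ and let $n\to\infty$; the increments are dominated by
$2b_0M_x/\gamma$.

In the vacation model put
$\ell(t)=b_0\cN(t)+A(t)-t+\sum_{k:\,t_k<t}(B^{(k)}-b_0)$. Define $\Psi_x^\circ$ by
the formula for $\Psi_x$, with $b_0x+\ell,T,S$ in place of $L,T_x,S_x$. Then
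$\Psi_x^\circ=\Psi_x$ outside $H_x$, while $|\Psi_x|\le C(T_x+S_x)$ and
$|\Psi_x^\circ|\le C(T+S)$. Proposition \ref{pro:bd} gives
\begin{equation}\label{eq:psi}
\Big|\sum_x\nu(x)\E\Psi_x^\circ\Big|\le C\sigma^2\delta .
\end{equation}

Define the laws of two variables $Z_1,Z_2$ by requiring, for bounded $\phi$,
\begin{align*}
\E T\;\E\phi(Z_1)&=\E\int_0^T\phi(\ell(t))\,dt,\\
\tilde a\,\E T\;\E\phi(Z_2)&=\E\int_0^T\!\!\int\phi(\ell(t)+z)\,J^{(1)}(dz)\,dt
+\E\sum_{k\le S}\int\phi(\ell(t_k)+z)\,J^{(2)}(dz).
\end{align*}
By Lemma \ref{lem:mom}, $\E S/\E T=\kappa/b_0=\lambda_0+\varepsilon/b_0$. The
normalizing constant is therefore
$\tilde a=a+\varepsilon\operatorname{Var}(B_0)/(2b_0)$. Let $X\sim\nu$ be
independent of $Z_1,Z_2$. Dividing \eqref{eq:psi} by $a\E T$, we obtain
$|\E F''(b_0X+Z_2)-\gamma\E F'(b_0X+Z_1)|\le C\delta$. Consequently
\begin{equation}\label{eq:star}
\big|\E f(b_0X+Z_2)-\bar f(0)\big|
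\le C\delta+\big|\E\bar f(b_0X+Z_2)-\E\bar f(b_0X+Z_1)\big|.
\end{equation}

Next we bound $Z_1$ and $Z_2$. By Doob's inequality,
$\ell^*=\sup_{t\le T}|\ell(t)|$ satisfies
\[
\|\ell^*\|_2\le\varepsilon\|T\|_2+C(\E T)^{1/2}+C(\E S)^{1/2}\le C\sigma .
\]
Hence $\E[(T+S)\ell^*]\le C\sigma\,\E T$. Moreover,
$\int\min(1,\theta|z|)J_\xi(dz)\le\E[\xi^2\min(1,\theta|\xi|)]$. Using also
$|B_0-b_0|\le\max(B_0,b_0)$ and $\E S/\E T\le2\lambda_0$, we find
\begin{equation}\label{eq:Zi}
\E\min(1,\theta|Z_i|)\le C\big(\theta\sigma+\Lambda(\theta)\big),\qquad i=1,2.
\end{equation}

Take $Z=\lfloor Z_2/b_0\rfloor$. Then \eqref{eq:Z} follows from \eqref{eq:Zi}. For
$\phi:\Z\to[-1,1]$ let $f(l)=\phi(\lfloor l/b_0\rfloor)$. The left side of
\eqref{eq:star} is then $|(\nu*\zeta)(\phi)-g(\phi)|$. Since $|\bar f|\le1$ and
$\bar f$ is $2\gamma$-Lipschitz, \eqref{eq:Zi} with $\theta=\varepsilon$ bounds
the right side by $C(\delta+\Lambda(\varepsilon))$. This proves \eqref{eq:st1}.
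For \eqref{eq:st2}, apply \eqref{eq:star} to $f_j=\frac12(f(\cdot+b_0j)-f)$, for
which $|\bar f_j|\le\gamma b_0|j|$ everywhere.
\end{proof}

\subsection{Smoothing by the foreground visits}\label{sub43}

To remove the noise we need the convolution powers of $p$ to be smooth on the
scale $\sigma$. For small $\kappa$ the fluctuations of the type 0 arrival process
are too small for this, and we must also use the random lengths of the visits.

\begin{pro}\label{pro:smooth}
For all $k\ge1$ and $j\in\Z$,
\[
\|p^{*k}*(\ee_j-\ee_0)\|\le C\,(1+|j|/\sigma)\,k^{-1/2}.
\]
\end{pro}

\begin{proof}
By translation we may assume $j\ge1$. A visit that starts with work $w$ has length
distributed as $\Theta(w)=\inf\{t:t-A(t)=w\}$, whose mean is $w/\kappa$. Let $q_w$
be the law of $\cN(\Theta(w))$. It has mean $\lambda_0w/\kappa\le w/b_0$, and
$q_w*q_{w'}=q_{w+w'}$. Fix $r\ge1$, and put $w=rs$ and
$t_*=w/(2\kappa)=r\sigma^2/2$. We show in three steps that
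\begin{equation}\label{eq:q}
\|q_{2w}*(\ee_j-\ee_0)\|\le C(1+j/\sigma)\,r^{-1/2}.
\end{equation}

\emph{Step 1.} For $t\le t_*$, Doob's inequality gives
\begin{equation}\label{eq:hit}
\PP(\Theta(w)\le t)\le\PP\Big(\sup_{t'\le t}|m(t')|\ge w/2\Big)\le Ct/w^2 .
\end{equation}
Since $t_*/w^2\le1/r$, it follows that
\[
\E\,\Theta(w)^{-1/2}=\frac12\int_0^\infty t^{-3/2}\PP(\Theta(w)\le t)\,dt
\le Ct_*^{-1/2}.
\]
The Poisson law is unimodal with largest atom at most $C\mu^{-1/2}$, so
\begin{equation}\label{eq:poi}
\|\Poi(\mu)*(\ee_n-\ee_0)\|\le Cn\mu^{-1/2},\qquad n\ge0.
\end{equation}
As $\lambda_0t_*\ge cw$, conditioning on $\Theta(w)$ yields
$\|q_w*(\ee_n-\ee_0)\|\le Cnw^{-1/2}$. Averaging over $n$ with law $q_{|y-y'|}$
gives
\begin{equation}\label{eq:crude}
\|q_{w+y}-q_{w+y'}\|\le C|y-y'|\,w^{-1/2},\qquad y,y'\ge0 .
\end{equation}

\emph{Step 2.} By the Markov property at $t_*$ and \eqref{eq:hit}, for every
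$y\ge0$,
\[
\big\|q_{w+y}-\Poi(\lambda_0t_*)*\E\,q_{(w+y-t_*+A(t_*))^+}\big\|\le C/r .
\]
Let $\Sigma_n$ be an independent sum of $n$ variables with the jump law of $A$.
Applying \eqref{eq:poi} to the number of jumps gives
$\|\Law(A(t_*)+\Sigma_n)-\Law(A(t_*))\|\le Cnt_*^{-1/2}$. Therefore
\[
\|\E\,q_{w+\Sigma_n}-q_w\|\le C/r+Cn/(\sigma\sqrt r).
\]
Given $y\ge0$, choose $n=\lceil y/\E\Sigma_1\rceil$, so that
$\E|\Sigma_n-y|\le C\sqrt{1+y}$. With \eqref{eq:crude} and $s\ge\sigma\ge1$, we get
\begin{equation}\label{eq:fine}
\|q_{w+y}-q_w\|\le\frac Cr+\frac{C(1+y)}{\sigma\sqrt r}+C\sqrt{\frac{1+y}{rs}}
\le\frac{C(1+y/\sigma)}{\sqrt r}.
\end{equation}

\emph{Step 3.} Let $d$ be the epoch of the $j$th type 0 arrival, and put
$y^*=\sup_{t\le d}|A(t)-t|$. Since $\E d\le Cj/\kappa$,
\[
\E y^*\le\kappa\E d+C(\E d)^{1/2}\le C(j+\sigma).
\]
On $\{y^*<w\}$ we have $\Theta(2w)>d$. Given the past at time $d$, the law of
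$\cN(\Theta(2w))$ is then $\ee_j*q_{2w+y}$ with $y=A(d)-d$. For $|y|<w$ the
convolution property gives $\|q_{2w+y}-q_{2w}\|\le\|q_{w+|y|}-q_w\|$. By
\eqref{eq:fine},
\[
\|q_{2w}-\ee_j*q_{2w}\|\le2\,\E y^*/w+C(1+\E y^*/\sigma)\,r^{-1/2},
\]
which proves \eqref{eq:q}.

Now take $k$ consecutive blocks of the vacation model. Condition on the type 0
service times and on all input received while the server is at $Q_0$, recorded on
the clock $u$. These data determine the block ends on that clock, and the amounts
of work $w_1,w_2,\dots$ found at the recalls. The numbers of type 0 arrivals
during the visits are conditionally independent, with laws $q_{w_1},q_{w_2},\dots$.
So the increment of $\Delta$ over the $k$ blocks has, conditionally, a translate
of the law $q_{\mathcal W}$, where $\mathcal W=\sum_nw_n$.

The sum $\mathcal W$ includes all foreground work arriving in the first $ks$ units
of clock time, and that work is distributed as $A(ks)$. By Chebyshev's inequality,
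$\PP(\mathcal W<\rho_*ks/2)\le C/k$. Outside this event apply \eqref{eq:q} with
$r=\rho_*k/4$. If $\rho_*k/4<1$, the assertion is trivial.
\end{proof}

\subsection{The number of customers in the low-priority queue}\label{sub44}

\begin{pro}\label{pro:nu}
For every $j\in\Z$,
\[
\|\nu*(\ee_j-\ee_0)\|\le C(\delta+\varepsilon|j|),\qquad
\|\nu-g\|\le C\big(\delta+\Lambda(\varepsilon)\big).
\]
\end{pro}

\begin{proof}
By Proposition \ref{pro:smooth}, and \eqref{eq:Z} with
$\theta=1/(\sigma\sqrt k)$,
\[
\|p^{*k}*(\zeta-\ee_0)\|\le\E\min\big\{2,\,C(1+|Z|/\sigma)k^{-1/2}\big\}
\le C\big(k^{-1/2}+\Lambda(k^{-1/2})\big).
\]
Fix a constant $k$ for which this is at most $1/2$. Any finite signed measure
$\alpha$ on $\Z$ can be written as
\[
\alpha=\alpha*(\ee_0-p^{*k})+\alpha*p^{*k}*(\ee_0-\zeta)+\alpha*\zeta*p^{*k}.
\]
The middle term has norm at most $\|\alpha\|/2$. This gives the contraction
inequality
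\begin{equation}\label{eq:contr}
\|\alpha\|\le2k\,\|\alpha-\alpha*p\|+2\,\|\alpha*\zeta\|.
\end{equation}
For $\alpha=\nu*(\ee_j-\ee_0)$, Proposition \ref{pro:bd} and \eqref{eq:st2} yield
the first assertion.

For the second, note that $\|g*(\ee_j-\ee_0)\|\le2\min(1,\eta\varepsilon|j|)$.
Hence $\|g-g*p\|\le C\varepsilon\E M\le C\delta$, and
$\|g-g*\zeta\|\le C(\delta+\Lambda(\varepsilon))$ by \eqref{eq:Z}. Now take
$\alpha=\nu-g$ in \eqref{eq:contr}, and use Proposition \ref{pro:bd} and
\eqref{eq:st1}.
\end{proof}

\subsection{Main result}\label{sub45}

\begin{thm}\label{thm1}
For the model of Section \ref{sec2}, under \eqref{eq:ass},
\begin{align}
\|\Law(Y,X_0)-\pi\otimes\Law(X_0)\|&\le C\delta,\label{eq:A}\\
\|\Law(Y,X_0)-\pi\otimes g\|&\le C\big(\delta+\Lambda(\varepsilon)\big).\label{eq:B}
\end{align}
Here $\delta=(1-\rho)(v+1/\kappa)$, and $C$ depends only on $K$, $\rho_*$ and the
service-time laws.
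\end{thm}

\begin{proof}
We may assume $\delta\le1/2$, since the left sides never exceed $2$. Let
$|f|\le1$. By \eqref{eq:cyc} and Proposition \ref{pro:bd},
$\bar T\,\E f(Y,X_0)$ is within $C\sigma^2\delta$ of
\[
\E\int_0^T\sum_x\nu(x)\,f\big(Y^\circ(t),x+\Delta(t)\big)\,dt .
\]
In particular, $f\equiv1$ gives $|\bar T-\E T|\le C\sigma^2\delta$. By Proposition
\ref{pro:nu}, replacing $x+\Delta(t)$ by $x$ changes the displayed expression by
at most $C\,\E[T(\delta+\varepsilon M)]\le C\sigma^2\delta$. By \eqref{eq:pi}, the
result is $\E T\cdot(\pi\otimes\nu)(f)$. Since $\bar T\ge\sigma^2$,
\[
\|\Law(Y,X_0)-\pi\otimes\nu\|\le C\delta .
\]
Taking marginals gives $\|\Law(X_0)-\nu\|\le C\delta$, and hence \eqref{eq:A}.
Proposition \ref{pro:nu} gives \eqref{eq:B}.
\end{proof}

The three conclusions drawn in \cite{LCW} thus hold in total variation, with the
following errors.
\begin{enumerate}[R1.]
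\item The foreground has the law of the vacation model up to $C\delta$.
\item The unscaled length of $Q_0$ is geometric up to
$C(\delta+\Lambda(\varepsilon))$.
\item The foreground and the unscaled length of $Q_0$ are independent up to
$C\delta$.
\end{enumerate}
Only in R2 can infinite third moments worsen the order of the bound.

\section{Exact order of the error}\label{sec5}

The limit theorem of \cite{LCW} concerns distribution functions, so we prove the
lower bound for the quantity
\[
D=\sup_{\mathbf x\ge0,\ z\ge0}\Big|\PP(X_1\le x_1,\dots,X_K\le x_K,\
\varepsilon X_0\le z)-\mathcal L(\mathbf x)(1-e^{-\eta z})\Big|.
\]
We no longer assume $\delta\le1/2$.

\subsection{Preliminary}

The two lemmas below show that the product formula underestimates the probability
that all queues are short together. Both use a consequence of the service rules.
Given the queue lengths and the remaining work of the customers at the heads of
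the queues, the requirements of all other customers are independent and have their
original laws, because they have not yet influenced the system. Put
$b^*=\max_ib_i$.

\begin{lem}\label{lem:short}
For real $n\in[0,1/\varepsilon]$,
$\ \PP(\max_{0\le i\le K}X_i\le n)\ge c_1\varepsilon n-C\varepsilon$.
\end{lem}

\begin{proof}
Let $W^{\rm h}$ be the remaining work of the head customers, and let
$\tilde X=\sum_{i=0}^K(X_i-1)^+$. Put $\varphi=\max_i\E e^{-B_i}<1$ and
$y=\frac n2\log(1/\varphi)$. For an integer $k\ge0$ with $k>n-1$, Markov's
inequality and Lemma \ref{lem:W} give
\begin{align*}
\PP(\tilde X=k,\,W\le y)&\le e^y\varphi^k\,\PP(\tilde X=k,\,W^{\rm h}\le y),\\
\PP(\tilde X=k,\,W^{\rm h}\le y)&\le2\,\PP(W\le y+2kb^*)\le C\varepsilon(1+k).
\end{align*}
Here $e^y\varphi^k\le\varphi^{(k-1)/2}$. Since $\max_iX_i>n$ implies
$\tilde X>n-1$, summing over $k$ yields $\PP(\max_iX_i>n,\,W\le y)\le C\varepsilon$.
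On the other hand, $\PP(W\le y)\ge c_1\varepsilon n$ by Lemma \ref{lem:W}.
\end{proof}

\begin{lem}\label{lem:vac}
There are positive constants $\beta$ and $s_0$, depending only on $K$, $\rho_*$
and the service-time laws, such that
$\eta\,\mathcal L(\beta s,\dots,\beta s)\le c_1/2$ whenever $s\ge s_0$.
\end{lem}

\begin{proof}
All probabilities in this proof refer to the vacation model. Its foreground
workload $V$ dominates the workload of the $M/G/1$ queue with input $A$. Lemma
\ref{lem:W} gives $\PP(V\le y)\le C\kappa(1+y)$.

A vacation and the following visit have total mean length $v/\kappa$. During the
vacation, the mean time with $V\le y$ is at most
$\int_0^\infty\PP(A(t)\le y)\,dt\le C(1+y)$, because
$\PP(A(t)\le y)\le e^{y-ct}$. Once $V\le y$ during the visit, the rest of the
visit has mean at most $y/\kappa$. Thus also $\PP(V\le y)\le C(1+y)/v$. Together
the two bounds give
\[
\PP(V\le y)\le C(1+y)/s .
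\]

Let $V^{\rm h}$ be the remaining work of the foreground head customers. As before,
\[
\PP\Big(\max_{1\le i\le K}X_i\le n,\ V^{\rm h}\le n\Big)
\le2\,\PP(V\le n+2Kb^*n)\le C(1+n)/s .
\]
If $V^{\rm h}>n$, a foreground customer with requirement above $n/K$ has arrived
in the current block. The age of that block exceeds $t$ with probability
$\E(T-t)^+/\E T\le C\sigma^2/t\le Cs^2/t$. Hence
\[
\PP(V^{\rm h}>n)\le Cs^2/t+t\sum_{i=1}^K\lambda_i\PP(B_i>n/K).
\]
Taking $n=\beta s$ and $t=s^2/\beta$, we obtain
\[
\mathcal L(\beta s,\dots,\beta s)\le C\beta+C/s
+C\beta^{-1}s^2\max_i\PP(B_i>\beta s/K).
\]
For fixed $\beta$ the last term tends to zero as $s\to\infty$, since
$\E B_i^2<\infty$. Choose first $\beta$ small and then $s_0$ large.
\end{proof}

\subsection{Main results on the exact order}

\begin{thm}\label{thm2}
For the model of Section \ref{sec2}, under \eqref{eq:ass},
\[
c\,\min\{1,\delta+\Lambda(\varepsilon)\}\le D\le
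C\,\min\{1,\delta+\Lambda(\varepsilon)\},
\]
where $c,C$ depend only on $K$, $\rho_*$ and the service-time laws. If
$\E B_i^3<\infty$ for all $i$, the term $\Lambda(\varepsilon)$ may be omitted.
\end{thm}

\begin{proof}
Under $g$, the distribution function of $\varepsilon X_0$ is within
$\eta\varepsilon$ of $1-e^{-\eta z}$. Therefore
\begin{equation}\label{eq:DTV}
D\le\|\Law(Y,X_0)-\pi\otimes g\|+\eta\varepsilon ,
\end{equation}
and the upper bound follows from \eqref{eq:B}.

We next prove
\begin{equation}\label{eq:low}
D\ge c\min(1,\delta).
\end{equation}
The system is empty with probability $\varepsilon$, so the choice $z=0$ gives
$D\ge\varepsilon$. This settles the case $s\le s_0$. For $s>s_0$, put
$n=\min(\beta s,1/\varepsilon)$, and take all $x_i=n$ and $z=\varepsilon n$. By
Lemmas \ref{lem:short} and \ref{lem:vac},
\[
D\ge c_1\varepsilon n-C\varepsilon-\mathcal L(\beta s,\dots,\beta s)\,\eta\varepsilon n
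\ge\tfrac12c_1\varepsilon n-CD .
\]
Since $\varepsilon n=\min(\beta\delta,1)$, this is \eqref{eq:low}.

It remains to show that $D\ge c\Lambda(\varepsilon)$ when $\delta\le1/2$. Let
$R_0$ be the remaining work of the partly served type 0 customer, or $0$ if there
is none. Within a block $R_0(t)\le U_x$. By \eqref{eq:cyc} and Lemma
\ref{lem:mom},
\[
\E(V+R_0)\le\sigma^{-2}\sup_x\E\big[T_x(V_x^*+U_x)\big]\le Cs .
\]
The rest of $W$ consists of $X_0$ or $X_0-1$ untouched requirements, which are
conditionally independent copies of $B_0$. Write
$\E e^{-\varepsilon B_0}=e^{-\varepsilon b'}$, so that $b'>0$ and
$|b'-b_0|\le C\varepsilon$. Then
\[
\big|\E e^{-\varepsilon W}-\E e^{-b'\varepsilon X_0}\big|
\le\varepsilon\E(V+R_0)+\varepsilon b'\le C\delta .
\]
Integration by parts gives
$|\E e^{-b'\varepsilon X_0}-\eta/(\eta+b')|\le D$, and
$\eta/(\eta+b_0)=1/(1+a)$. Comparing with \eqref{eq:PK} at $\theta=\varepsilon$,
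we find
\[
\frac1{1+a_\varepsilon}-\frac1{1+a}\le D+C\delta\le CD,
\]
where the last step uses \eqref{eq:low}. For $y\ge0$ we have
$y^2/2-(e^{-y}-1+y)\ge cy^2\min(1,y)$. Hence
$a-a_\varepsilon\ge c\Lambda(\varepsilon)$, and the lower bound follows.

With finite third moments, $\Lambda(\varepsilon)\le C\varepsilon\le C\delta$.
\end{proof}

\begin{cor}\label{cor1}
Fix $K$, $\rho_*$ and service-time laws of finite variance. Let the arrival rates,
the threshold rule and the foreground discipline vary in any way allowed in
Section \ref{sec2}, with $\rho\to1$. The following are equivalent:
\begin{enumerate}[1.]
\item $(1-\rho)(v+1/\kappa)\to0$;
\item $\|\Law(Y,X_0)-\pi\otimes g\|\to0$;
\item $D\to0$.
\end{enumerate}
\end{cor}

\begin{proof}
Since $\Lambda(\varepsilon)\to0$, the implications $1\Rightarrow2$,
$2\Rightarrow3$ and $3\Rightarrow1$ follow from \eqref{eq:B}, \eqref{eq:DTV} and
\eqref{eq:low}, respectively.
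\end{proof}

\section{The three-queue model}\label{sec6}

The model of \cite{LCW} has $K=2$, exponential services with rates $\mu_i$,
preemptive priority of $Q_1$ over $Q_2$, and
$\mathcal R=\{x_1\ge1\text{ or }x_2\ge N\}$. Its queue $Q_3$ is our $Q_0$. For
exponential services, restarting with a new service time gives the same
queue-length process as resuming. Our vacation model is Model II of \cite{LCW},
and
\[
v=\frac1\lambda\sum_{k=0}^{N-1}\Big(\frac{\lambda_2}{\lambda}\Big)^k,\qquad
\frac1\eta=\rho_3+\frac{\mu_3}{\mu_1}\rho_1+\frac{\mu_3}{\mu_2}\rho_2 .
\]
Write $\asymp$ for equality up to constant factors. Then
$v\asymp\min(N,1/\lambda_1)$. For fixed $\mu_i$ and $\rho_1+\rho_2\ge\rho_*$,
Theorem \ref{thm2} becomes
\[
D\asymp\min\Big\{1,\ (1-\rho)\Big[\frac1{1-\rho_1-\rho_2}
+\min\Big(N,\frac1{\lambda_1}\Big)\Big]\Big\}.
\]
Three regimes are worth separating.
\begin{enumerate}[1.]
\item Let $\lambda_1,\lambda_2>0$ be fixed. Then $D\asymp1-\rho$, uniformly in
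$N$. Our $1/\eta$ differs by $1-\rho$ from the limiting value in \cite{LCW} for the
scaling $(1-\rho)X_3$. This proves Theorem 1 of \cite{LCW} and gives its exact
rate.
\item Let $N$ be bounded and $\rho_1+\rho_2\to1$, so that the foreground is
critically loaded too. The formula stays valid if and only if
$1-\rho=o(1-\rho_1-\rho_2)$.
\item Let $\rho_1+\rho_2$ stay away from one, while $N\to\infty$ and
$\lambda_1\to0$. The formula stays valid if and only if
$(1-\rho)\min(N,1/\lambda_1)\to0$.
\end{enumerate}

Finally, in the first regime replace the exponential laws by laws with
$\PP(B_i>y)\asymp y^{-\alpha}$ as $y\to\infty$. Computing $\Lambda(\varepsilon)$
shows that $D$ has order $\varepsilon^{\alpha-2}$ for $2<\alpha<3$, order
$\varepsilon\log(1/\varepsilon)$ for $\alpha=3$, and order $\varepsilon$ for
$\alpha>3$. In all three cases the errors in R1 and R3 remain $O(\varepsilon)$, by
\eqref{eq:A}.

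\section{Conclusions}\label{sec7}

For threshold polling with Poisson arrivals, finite-variance services and a
foreground load bounded away from zero, we have found the exact order of the error
in the heavy-traffic product formula. This gives a necessary and sufficient
condition for the formula to hold. Whenever it holds for distribution functions,
it also holds in total variation for the unscaled queue lengths.

When $\delta$ tends to a positive constant the formula fails, and we have not
identified the limit that replaces it. Our estimates also do not cover a vanishing
foreground load, switch-over times or renewal arrivals. The contraction inequality
\eqref{eq:contr} needs only a smooth block increment and a tight noise, so it may
be of use in these cases as well.

\end{document}
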